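# Worst-Case Lower Bounds for Property Testing of Recursive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler, Lutz, Manière, Przybyłko, and Schulze showed that falsity of a self-join free Boolean monadic Datalog program cannot be tested with constantly many queries and one-sided error, unless the program is equivalent to an α-acyclic one. We determine how far this lower bound can be raised in the worst case. For a fixed program and a fixed distance ε, we study the exponent of $|D|$ in the number of completion and size queries needed to test a database $D$. Without recursion, this exponent stays bounded away from 1 as $\varepsilon\to0$. We construct a linear monadic program with exponent $1-\Theta(\varepsilon)$, for every $r\ge1$ a piecewise linear monadic program with $r$ nested recursions and exponent $1-\Theta(\varepsilon^r)$, and a monadic program with exponent $1-2^{-\Theta(1/\varepsilon)}$. Up to the constants hidden by $\Theta$, no Boolean program in the respective class is harder. We also construct a linear program with binary intensional relations that needs $\Omega(|D|)$ queries at a fixed ε. Our programs are self-join free, and the lower bounds hold for adaptive testers with two-sided error on set databases over binary schemas.

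## 1 Introduction

A database may be too large to be read even once, and yet one may wish to know whether it contains a forbidden pattern. Property testing replaces this question by an easier one: is the pattern absent, or is it so widespread that more than an ε-fraction of the facts must be deleted to remove it? In the model of Chen and Yoshida [6], a tester may ask for a random fact that matches a partially specified tuple, and for the number of such facts. They proved that falsity of a Boolean conjunctive query (CQ) is testable with constantly many queries and one-sided error exactly when its core is α-acyclic. In all other cases, they obtained a lower bound of $\Omega(n^{1/c})$, where $n$ is the domain size and $c$ depends only on the CQ.

Adler et al. [1] carried this line of work over to recursive queries. They gave constant query testers for two-way regular path queries and for some fragments of monadic Datalog (MDLog). They also ruled out such testers, with one-sided error, for every self-join free Boolean MDLog program that is not equivalent to an α-acyclic program. Their lower bound finds a single cycle or tetra in the program and reduces from the corresponding CQ, using fact multiplicities. Recursion thus contributes nothing to its strength, and the result leaves open how expensive a recursive query can be.

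We answer this question for the worst programs in each of several classes. The *exponent* of a program at distance ε is the infimum of all γ such that its falsity has an ε-tester with $O(|D|^\gamma)$ queries. A non-recursive program has exponent at most $1-1/s$, for some $s$ that does not depend on ε. Our main result is that recursion can drive the exponent of one fixed program to 1, at a speed governed by the way in which recursions are nested.

| Class of Boolean programs | Exponent of the hardest programs as $\varepsilon\to0$ |
|---|---|
| linear MDLog | $1-\Theta(\varepsilon)$ |
| piecewise linear MDLog of nesting depth $r\ge 1$ | $1-\Theta(\varepsilon^r)$ |
| MDLog | $1-2^{-\Theta(1/\varepsilon)}$ |
| linear Datalog with binary IDB relations | $1$, with $\Omega(\lvert D\rvert)$ queries at $\varepsilon=1/2640$ |

Each row consists of an upper bound for all programs in the class and a lower bound for one of them. The constants in $\Theta$ may depend on the program. The upper bounds are achieved with one-sided error by sampling facts uniformly at random. The lower bounds hold for adaptive testers with two-sided error, for self-join free programs, and on set databases over binary schemas. In the worst case, then, the full power of completion and size queries improves on sampling only in these constants. As usual in data complexity, the program and ε are fixed while $|D|$ grows, and the factors in front of $|D|^\gamma$ may depend on both.

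The lower bounds have two ingredients. The first is a fixed cyclic CQ that reads a bit attached to a constant. We store these bits so that a tester, whatever it asks, learns only the bits of essentially random constants. The second is a database in which a recursive program reconstructs a secret from such bits. The secret must be independent of every small set of bits, but its reconstruction must survive the deletion of an ε-fraction of the facts. We achieve both by alternating secret sharing with a locally decodable code.

**Related Work.** In the general graph model, polynomial lower bounds for triangle-freeness are due to Alon et al. [3]. The results closest to ours concern bounded-degree digraphs in which a tester cannot see incoming edges. There, testing for a pattern with $k$ source components takes $\Theta(n^{1-1/k})$ queries, by work of Hellweg and Sohler [11] and Peng and Wang [13]. Czumaj, Peng, and Wang [7] recently showed that acyclicity in that model requires $\Omega(n^{1-\eta})$ queries for every $\eta>0$, at a distance that depends on η. Fei [9] proves bounds of the form $n^{1-1/k}$ for fixed trees when the tester only samples edges. These arguments rely on restricted access, whereas our testers can follow every relation in every direction.

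Linear lower bounds are known for satisfiability of constraint problems of unbounded width [5, 8], whose unsatisfiability Datalog cannot express. Yoshida [14] showed that the problems of bounded width have sublinear testers in the bounded-degree model. Our linear lower bound shows that this does not extend to all Datalog queries on databases of unbounded degree.

Our upper bound removes the cheapest stage of a fixed-point computation. This is the idea of the layering argument in [1, Section 4.3], and related ideas were used for Horn formulas in [15, 16]. The sampling step follows [11]. The code that we use is the quadratic Hadamard code, with its standard self-correction [4]. Codes that combine local structure with privacy are studied in [12]. The parity labellings of Section 6 come from Goldreich and Ron's lower bound for bipartiteness [10].

## 2 Preliminaries

**Databases.** A *database* $D$ is a finite multiset of facts. A fact of multiplicity $j$ has $j$ *copies*, and $|D|$ is the total number of copies. In a *set database*, all multiplicities are at most 1.

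**Datalog.** We follow [1]. Rules contain no constants, have non-empty bodies, and every head variable occurs in the body. All programs are *Boolean*: they have a nullary relation $\mathsf{goal}$ that occurs in no body. Relations that occur in heads are *IDB relations*, and the others are *EDB relations*. A program is *monadic* if all IDB relations except $\mathsf{goal}$ are unary. It is *linear* if every body has at most one IDB atom, and *self-join free* if no body uses an EDB relation twice.

A *derivation* is a finite tree whose leaves are facts of $D$ and whose inner nodes are rule applications, with one child per body atom. Leaves have height 0. We write $D\models\Pi$ if $\mathsf{goal}$ has a derivation. Multiplicities play no role here.

**Nesting Depth.** The *dependency graph* of Π has an arc from $P$ to $P'$ if the IDB relation $P'$ occurs in the body of a rule for $P$. A strongly connected component is *recursive* if it contains a cycle, possibly a loop. The program is *piecewise linear* [2] if every body has at most one atom from the component of its head. Its *nesting depth* is then the largest number of recursive components met by a path in the dependency graph.

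**Property Testing.** Let $\operatorname{res}_\Pi(D)$ be the least number of copies whose deletion makes Π false. We call $D$ *ε-far* if $\operatorname{res}_\Pi(D)>\varepsilon|D|$.

A query consists of a relation $R$ and a tuple of constants and wildcards. A *size query* returns the number of copies of $R$-facts that match the tuple. A *completion query* returns the fact of a uniformly random matching copy, if there is one. An *ε-tester for* Π accepts with probability at least $2/3$ if $D\not\models\Pi$, and rejects with probability at least $2/3$ if $D$ is ε-far. It has *one-sided error* if it always accepts in the first case.

With one size query per relation, a tester learns $|D|$. After that, it can sample a uniformly random copy with one completion query. We write $\gamma_\Pi(\varepsilon)$ for the exponent defined in the introduction. A tester *needs* $\Omega(|D|^\gamma)$ queries if, for all large $m$, its worst case over databases with at most $m$ copies is $\Omega(m^\gamma)$. In our lower bounds, the tester may know the size and the active domain of its input.

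## 3 Monadic Datalog: Upper Bounds

We begin with the bounds that our constructions have to match.

**Theorem 3.1.** *For every MDLog program Π there is a constant $c$ with the following property. For every $\varepsilon\in(0,1)$, Π has an ε-tester with one-sided error that samples $O(|D|^{1-1/s})$ uniformly random copies, where*

1. *$s\le c$ if Π is non-recursive;*
2. *$s\le c/\varepsilon$ if Π is linear;*
3. *$s\le c/\varepsilon^r$ if Π is piecewise linear of nesting depth $r$;*
4. *$s\le 2^{c/\varepsilon}$ in all cases.*

Let $a\ge1$ bound the arity of the EDB relations of Π, and let $k\ge1$ bound the number of its unary IDB relations.

**Lemma 3.2.** *If $\mathsf{goal}$ has no derivation of height at most $h\ge1$ in $D$, then $\operatorname{res}_\Pi(D)\le ak|D|/h$.*

*Proof.* Let $I_t$ be the set of unary IDB facts that have a derivation of height at most $t$. Call a constant *active at $t$* if it occurs in $I_t\setminus I_{t-1}$. Every constant is active at most $k$ times. Hence there is a $t\in\{1,\dots,h\}$ such that at most $ak|D|/h$ copies contain a constant active at $t$. Delete these copies and call the result $D'$.

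By induction on derivations, every unary IDB fact $P(d)$ derivable in $D'$ lies in $I_{t-1}$. Indeed, its IDB premises lie in $I_{t-1}$, so $P(d)\in I_t$. Moreover, $d$ occurs in $D'$ and is therefore not active at $t$. If $\mathsf{goal}$ were derivable in $D'$, it would thus have a derivation of height at most $t$ in $D$. ∎

*Proof of Theorem 3.1.* Let $h=\lceil 2ak/\varepsilon\rceil$, and let $s\ge1$ bound the number of leaves in a derivation of height at most $h$. If all bodies have at most β atoms, we may take $s=\beta^h$, and $s=\beta h$ if Π is linear.

Suppose that Π is piecewise linear. The nodes of a derivation that belong to the component of its root form a path. This path has at most $h$ nodes, and only one if the component is not recursive. Each of its nodes has at most β other children, which are leaves or belong to lower components. Induction on the components gives $s=O(h^r)$ for nesting depth $r$. The case $r=0$ is Point 1.

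Let $D$ be ε-far and $m=|D|$. Take a maximal family of pairwise disjoint sets of at most $s$ copies, each of which satisfies Π. After deleting all these sets, $\mathsf{goal}$ has no derivation of height at most $h$. By Lemma 3.2, another $\varepsilon m/2$ deletions suffice to make Π false. The family therefore has more than $\varepsilon m/(2s)$ members.

Put $p=(4s/(\varepsilon m))^{1/s}$, and assume first that $p\le1/2$. The tester draws a Poisson number of samples with mean $-m\ln(1-p)\le 2pm$, and rejects if the sampled facts satisfy Π. Every copy is sampled independently with probability $p$. Hence no member of the family is sampled completely with probability at most
$$(1-p^s)^{\varepsilon m/(2s)}\le e^{-2}.$$
If the Poisson variable exceeds $20pm$, which has probability at most $1/10$, the tester accepts without sampling. The total error is below $1/3$.

If $p>1/2$, then $m$ is bounded in terms of Π and ε. In this case, $\lceil m\ln(3m)\rceil$ samples contain every copy with probability at least $2/3$. ∎

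## 4 Hiding Labels from a Tester

This section provides the tool behind all our lower bounds. It turns a program that reads labels directly into one whose labels can only be discovered at random.

A *labelled program* Λ is a Datalog program with two distinguished unary EDB relations $B_0$ and $B_1$. We require that all its EDB relations have arity between 1 and 5. Let $\Lambda^\sharp$ be obtained by replacing every atom $B_b(u)$ with the following CQ $\mathsf{Read}_b(u)$, whose relations and other variables are fresh:
$$
\bigwedge_{i=1,2}\Big(\mathsf{Adr}_i(u,z_i)\wedge \mathsf{Add}_i(x_i,y_i,z_i)\wedge X_i(v,x_i)\wedge Y_i(v,y_i)\Big)\wedge \mathsf{Key}(v,w)\wedge \mathsf{Val}_b(v,w).
$$
Informally, the label of $u$ is stored in a record $v$. The address of $u$ has two coordinates, and each of them is the sum of two attributes of $v$. A tester can search for records by one attribute, but one attribute says nothing about the address.

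We next make the schema binary. Call an EDB relation of $\Lambda^\sharp$ *public* unless it is one of $X_i$, $Y_i$, $\mathsf{Key}$, $\mathsf{Val}_b$. The program $\Lambda^*$ is obtained from $\Lambda^\sharp$ by replacing every atom $R(t_1,\dots,t_j)$ of a public relation with $R^1(e,t_1)\wedge\dots\wedge R^j(e,t_j)$, where $e$ is a fresh variable.

Neither step changes any IDB atom. Monadicity, linearity, piecewise linearity, and nesting depth are therefore preserved. If Λ is self-join free and every body has at most one atom over $B_0,B_1$, then $\Lambda^*$ is self-join free.

A *frame* $(C,U,T)$ consists of a database $C$ without $B_0$- and $B_1$-facts, a set $U$ of $N=n^2\ge4$ constants, and an integer $T\ge1$. For a *labelling* $\lambda:U\to\mathbb F_2$, let $C[\lambda]$ be $C$ together with $T$ copies of $B_{\lambda(u)}(u)$ for each $u\in U$.

**Theorem 4.1.** *Let Λ be a labelled program, $\delta\in(0,1)$, and $(C,U,T)$ a frame with $T\ge30000/\delta^2$. Let $\mu_0,\mu_1$ be distributions on labellings, $\mathcal F$ a family of subsets of $U$, and $q\le N/2$ a natural number, such that*

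1. *under $\mu_0$, we always have $C[\lambda]\not\models\Lambda$;*
2. *under $\mu_1$, the database $C[\lambda]$ is δ-far for Λ with probability at least $19/20$;*
3. *$\mu_0$ and $\mu_1$ have the same marginal on every subset of $U$ that includes no member of $\mathcal F$;*
4. *$\sum_{F\in\mathcal F}(4q/N)^{|F|}\le1/5$.*

*Then for all $\varepsilon\le\delta/110$, every ε-tester for $\Lambda^*$ makes more than $q$ queries, in the worst case, on some set database with at most $55(|C|+TN)$ facts.*

To prove the theorem, fix a bijection $u\mapsto(u_1,u_2)$ from $U$ to $\mathbb Z_n^2$, and take a set of $M=TN$ *records*. A *table* τ consists of four *columns* $x_1,y_1,x_2,y_2$. Each column maps the records to $\mathbb Z_n$ and takes every value exactly $Tn$ times. In a uniformly random table, the four columns are independent.

The *address* of a record $v$ is the $u\in U$ with $u_i=x_i(v)+y_i(v)$ for $i=1,2$. Its *label* $\lambda_v$ is the label of its address. The database $H(\lambda,\tau)$ consists of $C$ and the following facts, for $i\in\{1,2\}$ and $b\in\mathbb F_2$:

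- $T$ copies of $\mathsf{Adr}_i(u,u_i)$ for every $u\in U$;
- $T$ copies of $\mathsf{Add}_i(x,y,x+y)$ for all $x,y\in\mathbb Z_n$;
- $X_i(v,x_i(v))$ and $Y_i(v,y_i(v))$ for every record $v$;
- $\mathsf{Key}(v,(v,0))$ and $\mathsf{Val}_b(v,(v,b+\lambda_v))$ for every record $v$.

The records, the pairs $(v,j)$, and the elements of $\mathbb Z_n$ are fresh constants. We have $|H(\lambda,\tau)|=|C|+11M\le 11|C[\lambda]|$. Moreover, $\mathsf{Read}_b(u)$ holds exactly if $u$ is the address of some record and $\lambda(u)=b$. Every record has one fact in each of $\mathsf{Val}_0$ and $\mathsf{Val}_1$, so the sizes of these relations reveal nothing.

A random table spreads the records almost evenly over the addresses and over the $\mathsf{Add}$-facts. This yields the next lemma, which is proved in the appendix.

**Lemma 4.2.** *If $C[\lambda]\not\models\Lambda$, then $H(\lambda,\tau)\not\models\Lambda^\sharp$. Moreover, there is a function $\Delta(\tau)\ge0$, with expectation at most $3N\sqrt{2T}$ over uniformly random τ, such that for all λ and τ,*
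$$\operatorname{res}_{\Lambda^\sharp}(H(\lambda,\tau))\ge\operatorname{res}_\Lambda(C[\lambda])-\Delta(\tau).$$

Let $H^*(\lambda,\tau)$ be obtained from $H(\lambda,\tau)$ as follows. Each copy of a public fact $R(d_1,\dots,d_j)$ is replaced by $R^1(e,d_1),\dots,R^j(e,d_j)$, with a fresh constant $e$ for that copy. The result is a set database that is at most five times larger, and it satisfies $\Lambda^*$ exactly if $H(\lambda,\tau)\models\Lambda^\sharp$. Deleting $R^i(e,d_i)$ can be imitated by deleting the copy that $e$ stands for. Hence $\operatorname{res}_{\Lambda^*}(H^*)\ge\operatorname{res}_{\Lambda^\sharp}(H)$.

**Lemma 4.3.** *Assume Condition 3 of Theorem 4.1, and let τ be uniform and independent of λ. For every algorithm that makes at most $q\le N/2$ queries to $H^*(\lambda,\tau)$, the acceptance probabilities under $\lambda\sim\mu_0$ and $\lambda\sim\mu_1$ differ by at most $\sum_{F\in\mathcal F}(4q/N)^{|F|}$.*

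*Proof.* To *open* a record is to learn its four attributes and its label. We give the algorithm two operations:

- (a) open a record of its choice;
- (b) choose a column and a value, receive a uniformly random record with that value in that column, and open it.

Every query can be answered with at most one operation. The facts outside $X_i,Y_i,\mathsf{Val}_b$ do not depend on λ or τ, and are known in advance. For the remaining relations, a query with a constant of the wrong kind has no match. A query that mentions a record $v$ or a pair $(v,j)$ is answered by opening $v$. A query with two wildcards has $M$ matches, and is completed by opening a uniformly random record. Finally, a query $X_i(*,d)$ or $Y_i(*,d)$ with $d\in\mathbb Z_n$ has $Tn$ matches, and is completed by operation (b).

Fix the random choices of the algorithm, including those of this simulation. Consider a possible transcript $t$ of operations and results, with $j$ operations of type (b). Given λ and τ, its probability is $(Tn)^{-j}$ if λ and τ agree with the opened records, and 0 otherwise.

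**Claim.** *Given λ and any transcript of fewer than $q$ operations, the next operation opens a new record with a prescribed address $u$ with probability at most $4/N$.*

*Proof of claim.* By the preceding observation, τ is conditionally uniform among the tables that agree with the opened records. The columns are thus still independent. Each is a uniform arrangement of its remaining values on at least $M/2$ unopened records. So a given unopened record has a given value in a given column with probability at most $Tn/(M/2)=2/n$.

The record $v$ opened next depends on at most one column and on the random choice of the oracle. Condition on that choice, on one of the columns $x_1,y_1$, and on one of the columns $x_2,y_2$, selected so that $v$ is determined. If $v$ is new, it has address $u$ only if it takes prescribed values in both other columns. This has probability at most $4/n^2$, which proves the claim.

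Call a transcript *bad* if the addresses of its records include some $F\in\mathcal F$. The elements of $F$ must then appear for the first time in distinct operations, and there are at most $q^{|F|}$ ways to choose these. By the claim, a transcript is bad with probability at most $\sum_F(4q/N)^{|F|}$.

Under $\mu_b$, the probability of a transcript $t$ is
$$
(Tn)^{-j}\cdot\Pr[\tau\text{ agrees with the attributes in }t]\cdot\Pr_{\mu_b}[\lambda\text{ agrees with the labels in }t].
$$
If $t$ is not bad, then by Condition 3 this does not depend on $b$. The lemma follows. ∎

*Proof of Theorem 4.1.* Under $\mu_0$, the program $\Lambda^*$ is always false on $H^*(\lambda,\tau)$. By Lemma 4.2 and Markov's inequality, $\Delta(\tau)>\delta TN/2$ has probability at most $6\sqrt2/(\delta\sqrt T)\le1/20$. Since $TN\le|C[\lambda]|$, under $\mu_1$ we have with probability at least $9/10$ that
$$\operatorname{res}_{\Lambda^*}(H^*)>\delta|C[\lambda]|/2\ge\delta|H^*|/110.$$
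An ε-tester therefore accepts with probability at least $2/3$ under $\mu_0$, and at most $1/3+1/10$ under $\mu_1$. The difference exceeds $1/5$. By Lemma 4.3, $q$ queries do not suffice. ∎

## 5 Monadic Datalog: Lower Bounds

We now show that Points 2 to 4 of Theorem 3.1 are optimal. Let $c_0=1/14080$.

**Theorem 5.1.** *There are self-join free MDLog programs $\Pi_1,\Pi_2,\dots$ and $\Pi_\infty$ over binary schemas such that $\Pi_1$ is linear, $\Pi_r$ is piecewise linear of nesting depth $r$, and the following holds, even for two-sided error and on set databases.*

1. *For $\varepsilon\le c_0/r$, every ε-tester for $\Pi_r$ needs $\Omega\big(|D|^{1-(r\varepsilon/c_0)^r}\big)$ queries.*
2. *For $\varepsilon\le c_0$, every ε-tester for $\Pi_\infty$ needs $\Omega\big(|D|^{1-2^{-\lfloor c_0/\varepsilon\rfloor}}\big)$ queries.*

*The constants in Ω depend on the program and on ε.*

Together with Theorem 3.1, this gives the first three rows of our table.

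**Corollary 5.2.** *As $\varepsilon\to0$, we have $\gamma_{\Pi_r}(\varepsilon)=1-\Theta(\varepsilon^r)$ for every fixed $r\ge1$, and $\gamma_{\Pi_\infty}(\varepsilon)=1-2^{-\Theta(1/\varepsilon)}$.*

**Example 5.3.** A linear program can add up ℓ labels along a path. Take $K$ disjoint paths whose labels are random, except that all sums are 0 in one case and all sums are 1 in the other. The second case is $\Omega(1/\ell)$-far. A tester must find all ℓ labels of one path, which after hiding costs about $K^{1-1/\ell}$ queries.

It is tempting to iterate this, making every label the sum along another path. After $r$ rounds, the tester must find $\ell^r$ labels. But one deletion still destroys the whole sum, so the distance drops to about $\ell^{-r}$ and nothing is gained. We therefore insert an error-correcting step between the rounds.

### 5.1 The Programs

The labelled program $\Lambda_r$ has the following rules, where $b,c,b_1,\dots,b_4$ range over $\mathbb F_2$:
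$$
\begin{aligned}
\mathsf{goal}&\leftarrow \mathsf{Out}(p)\wedge S^1_1(p)\\
S^i_0(p)&\leftarrow \mathsf{Start}(p) &&(1\le i\le r)\\
S^i_{b+c}(p)&\leftarrow \mathsf{Step}(p,p',u)\wedge S^i_b(p')\wedge V^i_c(u) &&(1\le i<r)\\
S^r_{b+c}(p)&\leftarrow \mathsf{Step}(p,p',u)\wedge S^r_b(p')\wedge B_c(u)\\
V^i_{b_1+b_2+b_3+b_4}(u)&\leftarrow \mathsf{Dec}(u,p_1,p_2,p_3,p_4)\wedge\textstyle\bigwedge_{j=1}^4 S^{i+1}_{b_j}(p_j)&&(1\le i<r).
\end{aligned}
$$
The recursive components are the sets $\{S^i_0,S^i_1\}$. Thus $\Lambda_r$ is piecewise linear of nesting depth $r$, and $\Lambda_1$ is linear.

Let $\Lambda_\infty$ be obtained from $\Lambda_2$ by erasing all superscripts. For every $r$, erasing superscripts turns derivations of $\Lambda_r$ into derivations of $\Lambda_\infty$. We set $\Pi_r=\Lambda_r^*$ and $\Pi_\infty=\Lambda_\infty^*$. These programs have the syntactic properties stated in Theorem 5.1.

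### 5.2 The Databases

Fix $r\ge1$ and $\ell\ge2$. We define disjoint sets of constants by
$$
W_1=\{o\},\qquad U_i=W_i\times\{1,\dots,\ell\}\quad(i\le r),\qquad W_{i+1}=\mathbb F_2^{U_i}\times\mathbb F_2^{U_i}\quad(i<r).
$$
The constants $(w,1),\dots,(w,\ell)$ are the *shares* of $w$, and the elements of $U_r$ are the *inputs*. For $w\in W_i$, take further constants $w^0,\dots,w^{\ell-1}$ and put $w^\ell=w$. Let $\mathbf e_u$ be the unit vector of $u\in U_i$.

Choose a positive integer $Z$ that makes all multiplicities below integral. The database $C_0$ contains

- $\mathsf{Out}(o)$, with multiplicity $Z$;
- $\mathsf{Start}(w^0)$ and $\mathsf{Step}(w^j,w^{j-1},(w,j))$ for $i\le r$, $w\in W_i$, and $1\le j\le\ell$, with multiplicity $Z/|U_i|$;
- for $i<r$, $u\in U_i$, and $(\mathbf a,\mathbf b)\in W_{i+1}$, with multiplicity $Z/(|U_i||W_{i+1}|)$, the fact
$$\mathsf{Dec}\big(u,\ (\mathbf a,\mathbf b),\ (\mathbf a+\mathbf e_u,\mathbf b),\ (\mathbf a,\mathbf b+\mathbf e_u),\ (\mathbf a+\mathbf e_u,\mathbf b+\mathbf e_u)\big).$$

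For a labelling λ of the inputs, $C_0[\lambda]$ adds each fact $B_{\lambda(u)}(u)$ with multiplicity $T=Z/|U_r|$. Then
$$|C_0[\lambda]|= Z+r(Z/\ell+Z)+(r-1)Z+Z\le4rZ.$$

Given a *secret* $\sigma\in\mathbb F_2$, we assign a random value in $\mathbb F_2$ to every constant. Start with $\operatorname{val}(o)=\sigma$, and alternate the following two steps.

- *Sharing.* For $w\in W_i$, the values of $(w,1),\dots,(w,\ell-1)$ are fresh random bits. The value of $(w,\ell)$ is chosen so that the shares sum to $\operatorname{val}(w)$. The value of $w^j$ is the sum of the first $j$ shares.
- *Encoding.* For $i<r$, let $\mathbf Y_i$ be the $U_i\times U_i$ matrix with diagonal entries $\operatorname{val}(u)$ and fresh random bits in all other entries. For $(\mathbf a,\mathbf b)\in W_{i+1}$, set $\operatorname{val}(\mathbf a,\mathbf b)=\mathbf a^{\top}\mathbf Y_i\mathbf b$.

Let $\nu_\sigma$ be the distribution of the labelling obtained by restricting val to the inputs.

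In every $\mathsf{Step}$-fact and every $\mathsf{Dec}$-fact, the value of the first argument is the sum of the values of the others. For $\mathsf{Dec}$, this holds because the four values sum to $\mathbf e_u^\top\mathbf Y_i\mathbf e_u=\operatorname{val}(u)$, by bilinearity.

**Lemma 5.4.** *Let Λ be $\Lambda_r$ or $\Lambda_\infty$. If λ is in the support of $\nu_0$, then $C_0[\lambda]\not\models\Lambda$. If λ is in the support of $\nu_1$, then $C_0[\lambda]$ is $1/(64r\ell)$-far.*

*Proof.* Fix an assignment val that gives rise to λ. By induction on derivations, every derivable fact $S_b(d)$ or $V_b(d)$, with or without superscript, satisfies $\operatorname{val}(d)=b$. This proves the first statement.

For the second, it suffices to show that $\Lambda_r$ remains true after deleting at most $Z/(16\ell)$ copies. Call $w\in W_i$ *lost* if $S^i_{\operatorname{val}(w)}(w)$ is no longer derivable. We show, by downward induction on $i$, that at most $|W_i|/8$ elements of $W_i$ are lost. If $w\in W_i$ is lost, then one of three things has happened.

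1. All $Z/|U_i|$ copies of a $\mathsf{Start}$- or $\mathsf{Step}$-fact of $w$ were deleted.
2. We have $i=r$, and all $Z/|U_r|$ copies of the label of a share of $w$ were deleted.
3. We have $i<r$, and $V^i_{\operatorname{val}(u)}(u)$ is not derivable for some share $u$ of $w$.

Consider the third case. As $(\mathbf a,\mathbf b)$ runs through $W_{i+1}$, so does each of the last four arguments of the $\mathsf{Dec}$-facts of $u$. By induction, at least half of these facts contain no lost constant. All their copies must have been deleted, and these number at least $Z/(2|U_i|)$.

In every case, at least $Z/(2|U_i|)$ deleted copies can be charged to $w$. Distinct elements of $W_i$ are charged with disjoint sets of copies. The number of lost elements is thus at most
$$\frac{Z}{16\ell}\cdot\frac{2|U_i|}{Z}=\frac{|W_i|}{8}.$$
For $i=1$, this means that $o$ is not lost. A copy of $\mathsf{Out}(o)$ also survives, so $\mathsf{goal}$ is derivable. ∎

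The encoding step thus keeps deletions from accumulating over the rounds. It remains to show that it does not undo the secrecy gained by sharing.

**Lemma 5.5.** *The distributions $\nu_0$ and $\nu_1$ have the same marginal on every set of fewer than $\ell^r$ inputs.*

*Proof.* Every value is a linear form in σ and the fresh random bits. Call a set $A$ of constants *revealing* if $\sum_{d\in A}\operatorname{val}(d)=\sigma$ as linear forms.

The values on a set $A_0$ of inputs can be written as $\sigma\mathbf g+L\boldsymbol\rho$, where $L$ is a linear map and $\boldsymbol\rho$ is the vector of random bits. If $\mathbf g$ lies in the image of $L$, their distribution does not depend on σ. Otherwise, some linear functional vanishes on this image and is 1 on $\mathbf g$. Its support is a revealing subset of $A_0$.

It therefore suffices to show that revealing subsets of $W_i$ have at least $\ell^{i-1}$ elements, and that revealing subsets of $U_i$ have at least $\ell^i$ elements. For $W_1$ this holds because the empty set is not revealing.

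Let $A\subseteq U_i$ be revealing. For $j<\ell$, the fresh bit $\operatorname{val}(w,j)$ occurs in the values of exactly two elements of $U_i$, namely $(w,j)$ and $(w,\ell)$. So $A$ contains both or neither. It follows that $A=A'\times\{1,\dots,\ell\}$ for a revealing set $A'\subseteq W_i$, and $|A|=\ell|A'|\ge\ell^i$.

Let $A\subseteq W_{i+1}$ be revealing, and put $\mathbf J=\sum_{(\mathbf a,\mathbf b)\in A}\mathbf a\mathbf b^\top$. The values in $A$ sum to
$$\sum_{u,u'\in U_i}\mathbf J(u,u')\,\mathbf Y_i(u,u').$$
The off-diagonal entries of $\mathbf Y_i$ are fresh bits, so $\mathbf J$ is diagonal. Consequently, $\{u\mid\mathbf J(u,u)=1\}$ is a revealing subset of $U_i$. Its size is the rank of $\mathbf J$, which is at most $|A|$. Hence $|A|\ge\ell^i$. ∎

### 5.3 Proof of Theorem 5.1

Fix $r$ and ℓ. Put $k=\ell^r$, $\omega=|U_r|$, and $\delta=1/(64r\ell)$, and choose $Z$ so large that $T\ge30000/\delta^2$. For an integer $t\ge1$, let $C$ be the disjoint union of $K=\omega t^2$ instances of $C_0$. Its set $U$ of inputs has size $N=K\omega=(\omega t)^2$, so $(C,U,T)$ is a frame.

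Let $\mu_\sigma$ label the $K$ instances independently according to $\nu_\sigma$. Let $\mathcal F$ consist of all sets of $k$ inputs that belong to one instance. We check the conditions of Theorem 4.1 for both $\Lambda_r$ and $\Lambda_\infty$.

Conditions 1 and 2 follow from Lemma 5.4. Indeed, rule bodies are connected, so the union satisfies the program exactly if one of the instances does. Condition 3 follows from Lemma 5.5 and independence. For Condition 4, take $q=\lfloor K^{1-1/k}/20\rfloor\le N/2$. Then
$$
\sum_{F\in\mathcal F}\Big(\frac{4q}{N}\Big)^{|F|}\le K\omega^k\Big(\frac{4q}{K\omega}\Big)^k\le5^{-k}\le\frac15 .
$$

The resulting databases have at most $220\,rZK$ facts, and $Z$ does not depend on $t$. Given a large size bound $m$, we may therefore choose $t$ so that they have at most $m$ facts and $K=\Omega(m)$. We conclude that for
$$\varepsilon\le\frac{\delta}{110}=\frac{2c_0}{r\ell},$$
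every ε-tester for $\Pi_r$ or $\Pi_\infty$ needs $\Omega(|D|^{1-1/\ell^r})$ queries.

For Point 1, take $\ell=\lfloor 2c_0/(r\varepsilon)\rfloor$, which is at least 2 and at least $c_0/(r\varepsilon)$. For Point 2, take $\ell=2$ and $r=\lfloor c_0/\varepsilon\rfloor$. ∎

## 6 Beyond Monadic Datalog

By Theorem 3.1, every MDLog program has a sublinear tester at every fixed distance. This fails as soon as a linear recursion may remember where it started.

**Theorem 6.1.** *There is a linear, self-join free Datalog program over a binary schema, with IDB relations of arity at most two, such that for $\varepsilon\le1/2640$ every ε-tester for it needs $\Omega(|D|)$ queries. This holds even for two-sided error and on set databases.*

The bound is optimal, since every Datalog program can be tested with $\lceil|D|\ln(3/\varepsilon)\rceil$ samples. By Markov's inequality, these miss at most $\varepsilon|D|$ copies with probability at least $2/3$. If $D$ is ε-far, the sampled facts then satisfy the program.

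*Proof.* We use $\Lambda^*$ for the following labelled program Λ, which looks for a closed walk whose labels sum to 1:
$$
\begin{aligned}
O_b(x,y)&\leftarrow E(x,y,u)\wedge B_b(u)\\
O_{b+c}(x,z)&\leftarrow O_b(x,y)\wedge E(y,z,u)\wedge B_c(u)\\
\mathsf{goal}&\leftarrow O_1(x,x).
\end{aligned}
$$

Let $n$ be large and even, $N=n^2$, and $g=\lfloor\log_{10}(N/20)\rfloor$. Take an edge-maximal simple graph on $N/4$ vertices that has maximum degree at most 10 and no cycle of length at most $g$. Any two vertices of degree less than 10 are at distance less than $g$, since otherwise we could join them. There are thus at most $10^g\le N/20$ such vertices. At least $N/5$ vertices have degree 10, so the graph has at least $N$ edges. Let $U$ be a set of exactly $N$ of them.

Put $\delta=1/24$ and $T=30000/\delta^2$. For each edge $u=\{x,y\}\in U$, let $C$ contain $T$ copies of each of $E(x,y,u)$ and $E(y,x,u)$. Then $|C[\lambda]|=3TN$.

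Under $\mu_0$, choose a uniformly random map φ from the vertices to $\mathbb F_2$, and label $\{x,y\}$ by $\varphi(x)+\varphi(y)$. Let $\mu_1$ be uniform. Let $\mathcal F$ consist of the edge sets of all cycles in $U$. Under $\mu_0$, every closed walk has sum 0, and the labels on any forest are uniform. This gives Conditions 1 and 3 of Theorem 4.1.

For Condition 2, suppose that deleting at most $TN/8=\delta|C[\lambda]|$ copies makes Λ false. At most $N/8$ edges lose one of their three facts completely. The other edges carry no closed walk of sum 1, so on them λ agrees with $\varphi(x)+\varphi(y)$ for some φ. By Hoeffding's inequality and a union bound over φ, this has probability at most
$$2^{N/4}e^{-2(3/8)^2N}\le e^{-N/10}.$$

For Condition 4, take $q=\lfloor N/4000\rfloor$. There are at most $(N/4)10^j$ cycles of length $j$, and $10^{g+1}>N/20$. Hence
$$
\sum_{F\in\mathcal F}\Big(\frac{4q}{N}\Big)^{|F|}\le\frac N4\sum_{j>g}100^{-j}\le\frac N2\Big(\frac{20}{N}\Big)^2\le\frac15 .
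$$
Theorem 4.1 now shows that more than $\lfloor N/4000\rfloor$ queries are needed on set databases with at most $165\,TN$ facts, for all $\varepsilon\le\delta/110=1/2640$. ∎

## 7 Conclusion

We have determined the worst-case exponents for testing linear, piecewise linear, and general Boolean MDLog programs, up to constants, and shown that linear Datalog with binary IDB relations can require linearly many queries. In each of our hard MDLog programs, all cycles come from the CQs $\mathsf{Read}_b$, which have a fixed size. It is their repetition by recursion that pushes the exponent to 1.

Our lower bounds concern particular programs, and do not classify all programs that lack a constant query tester. Which shapes of rule bodies allow the exponent to approach 1? Can this happen when all rule bodies have chordal Gaifman graphs? We have also made no attempt to control the factors that depend on ε, and for $\Pi_\infty$ our construction involves a tower function of $1/\varepsilon$. It would be interesting to obtain bounds that remain meaningful when ε shrinks with $|D|$.

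## A Proofs for Section 4

*Proof of Lemma 4.2.* In $H(\lambda,\tau)$, the CQ $\mathsf{Read}_b(u)$ holds only if $u\in U$ and $\lambda(u)=b$. Every derivation of $\Lambda^\sharp$ in $H(\lambda,\tau)$ thus yields a derivation of Λ in $C[\lambda]$. This proves the first statement.

Let $c(u)$ be the number of records with address $u$. Let $a_i(x,y)$ be the number of records $v$ with $x_i(v)=x$ and $y_i(v)=y$. Define $\Delta=\Delta_1+\Delta_2$, where
$$
\Delta_1=\sum_{u\in U}|c(u)-T|,\qquad \Delta_2=\sum_{i=1,2}\ \sum_{x,y\in\mathbb Z_n}|a_i(x,y)-T|.
$$

**The expectation.** Each of these $3N$ counts ξ is a sum of $M$ indicator variables, one per record, and each indicator has mean $1/N$. Given the attributes of one record, the indicator of another record equals 1 with probability at most $(Tn/(M-1))^2$. The reason is that, after conditioning on two suitable columns, that record must take prescribed values in the other two. Using $(Tn)^2=TM$ and $M-1\ge T$, we obtain
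$$
\mathbb E[\xi(\xi-1)]\le M(M-1)\cdot\frac1N\cdot\frac{TM}{(M-1)^2}=T^2+\frac{T^2}{M-1}\le T^2+T.
$$
Hence ξ has mean $T$ and variance at most $2T$. It follows that $\mathbb E|\xi-T|\le\sqrt{2T}$ and $\mathbb E\Delta\le3N\sqrt{2T}$.

**The inequality.** Take a smallest set of copies whose deletion makes $\Lambda^\sharp$ false. By minimality, every fact is deleted either completely or not at all. Let $d_C$, $d_{\mathsf{Adr}}$, $d_{\mathsf{Add}}$, and $d_{\mathrm{rec}}$ count the deleted copies in $C$, in the $\mathsf{Adr}_i$, in the $\mathsf{Add}_i$, and in the remaining relations, respectively.

Let $L$ be the set of all $u\in U$ for which $\mathsf{Read}_{\lambda(u)}(u)$ fails after the deletion. In $C[\lambda]$, delete the same $d_C$ copies and all labels of elements of $L$. This makes Λ false, since any surviving derivation would lift to one of $\Lambda^\sharp$. Therefore
$$\operatorname{res}_\Lambda(C[\lambda])\le d_C+T|L|.$$

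Let $L_1\subseteq L$ consist of the elements that have lost an $\mathsf{Adr}$-fact, and let $L_2=L\setminus L_1$. Clearly $T|L_1|\le d_{\mathsf{Adr}}$.

Every record whose address lies in $L_2$ has lost one of its own facts or one of the two $\mathsf{Add}$-facts that it uses. A deleted fact $\mathsf{Add}_i(x,y,x+y)$ contributes $T$ to $d_{\mathsf{Add}}$ and is used by $a_i(x,y)$ records. The number of records with an address in $L_2$ is thus at most $d_{\mathrm{rec}}+d_{\mathsf{Add}}+\Delta_2$. On the other hand, this number equals $\sum_{u\in L_2}c(u)\ge T|L_2|-\Delta_1$. Altogether,
$$
\operatorname{res}_\Lambda(C[\lambda])\le d_C+d_{\mathsf{Adr}}+d_{\mathsf{Add}}+d_{\mathrm{rec}}+\Delta=\operatorname{res}_{\Lambda^\sharp}(H(\lambda,\tau))+\Delta. \qquad ∎
$$
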